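# On the Rate at Which a Mixed Integer Value Function Can Be Approximated by Its Discrete Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ralphs and Hassanzadeh represent the value function of a mixed integer linear optimization problem (MILP) as a minimum of translates of one LP value function, and they construct it one translate at a time. This paper determines how fast the error, relative to its initial value, can be guaranteed to decrease. We assume that the LP value function is finite everywhere and that the integer variables range over a box $0\le x\le u$. Let $V$ bound the number of dual extreme points of the continuous part.

For $V\ge3$ and any fixed bound $m\ge2$ on the number of constraints, the worst-case relative error of the best $k$ translates is $\Theta(V/(V+\log k))$. The upper bound does not depend on the number of integer variables, their ranges, or the coefficients. The lower bound needs only two constraints and holds for every minimum of $k$ convex functions. With any number of constraints, fixed $V\ge 3$ and $k\to\infty$, the worst case lies between $(V-2-o(1))/\log_2k$ and $(2V+o(1))/\log_2k$. The original algorithm has no uniform rate, even with one constraint. A modification that is given the target accuracy attains the last upper bound.

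## 1 Introduction

An exact description of a MILP value function is usually too large to embed in a multi-stage or bilevel model, so one works with part of it. Ralphs and Hassanzadeh (2014) showed that the function is a minimum of translates of a single convex function, and that any subset of the translates bounds it from above. Their algorithm repeatedly adds the translate at which the current bound is worst. On two instances, they observe that the ratio of the remaining gap to the initial gap falls quickly. In this paper, we ask how much of this behavior can be guaranteed, by their algorithm or by any other.

We consider the value function

$$z(b)=\min\{c_I^\top x+c_C^\top y:\ A_Ix+A_Cy=b,\ x\in X,\ y\ge0\},\qquad b\in\mathbb R^m,\tag{MVF}$$

under two assumptions.

- **(A1)** The integer variables range over a box $X=\{x\in\mathbb Z^r:0\le x\le u\}$, where $u\in\mathbb Z^r_+$.
- **(A2)** The LP value function $z_C(b)=\min\{c_C^\top y:A_Cy=b,\ y\ge0\}$ is finite on $\mathbb R^m$.

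The first assumption makes the representation finite, and the second makes the initial gap finite. By (A2), the dual region $S_D=\{\nu:A_C^\top\nu\le c_C\}$ is a nonempty polytope. We denote its extreme points by $\nu^1,\dots,\nu^V$.

The translate associated with an integer part $x$ is $\bar z(b;x)=c_I^\top x+z_C(b-A_Ix)$. For nonempty $S\subseteq X$, let

$$\bar z_S(b)=\min_{s\in S}\bar z(b;s),\qquad \Gamma(S)=\sup_{b\in\mathbb R^m}\big(\bar z_S(b)-z(b)\big).$$

Then $\bar z_S\ge\bar z_X=z$. The algorithm of Ralphs and Hassanzadeh starts from $S=\{0\}$. In iteration $k$, it adds to $S$ an optimal solution of

$$\Gamma^k=\max_{x\in X}\ \bar z_S(A_Ix)-c_I^\top x.\tag{SP}$$

This optimal value equals $\Gamma(S)$. We assume $\Gamma^1>0$, since otherwise $z=z_C$. The best *normalized gap* available from $k$ translates is

$$\gamma_k=\min\{\Gamma(S)/\Gamma^1:\ 1\le|S|\le k\}\le1.$$

The following example shows that the algorithm can be far from this benchmark.

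**Example 1.** For an integer $U\ge2$, consider

$$\begin{aligned}z(b)=\min\ &-x_1-U^{-2}x_2+y_1\\ \text{s.t. }&2x_1+3x_2-y_1+y_2=b\\ &x_1\in\{0,1\},\ x_2\in\{0,\dots,U\},\ y_1,y_2\ge0.\end{aligned}\tag{Ex.1}$$

We verify in Section 3 that $\gamma_2\le1/(U+1)$, whereas $\Gamma^k/\Gamma^1\ge U/(U+1)$ for all $k\le U+1$. ■

The example concerns only the rule for choosing translates. The more basic question is whether a good small set of translates always exists. This is not evident, because the points $A_Ix$ may be spread over a region that is arbitrarily large compared with $\Gamma^1$. We show that the number of translates needed for normalized gap $\epsilon$ is nevertheless bounded in terms of $V$ and $\epsilon$ alone. For fixed $V\ge3$ and $\epsilon\to0$, its worst-case value lies between $2^{(V-2-o(1))/\epsilon}$ and $2^{(2V+o(1))/\epsilon}$.

The paper is organized as follows. After reviewing related work in Section 2, we express the gap through reduced costs in Section 3 and settle the case $V=2$. Section 4 contains the lower bound, Theorem 1. In Section 5, we modify the algorithm and bound its number of iterations in Theorem 2. In Section 6, we add a bound for a fixed number of constraints and obtain the worst-case rate in Theorem 3. All logarithms are to base 2.

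## 2 Related Work

Ralphs and Hassanzadeh (2014) prove that their algorithm terminates and that it certifies its gap at each step. Fallah et al. (2024) extend the algorithm to restricted value functions and efficient frontiers, again with a guarantee on early termination. These guarantees are computed during the run. We are not aware of an earlier a priori rate for the normalized gap that is uniform over the integer columns, or of a lower bound on such a rate.

An elementary bound comes from placing a grid over the points $A_Ix$ and keeping the cheapest integer part in each cell. This gives a gap of order $k^{-1/m}$, but the constant depends on the diameter of the point set and the slopes of $z_C$. Section 3 shows that choosing translates amounts to choosing an additive approximate Pareto set. The general size bound for multiplicative approximate Pareto sets, due to Papadimitriou and Yannakakis (2000), likewise depends on the range of the data. Herzel et al. (2021) show that such a set of polynomial size can be exact in one objective, but in general not in two. Their obstruction is the closest precedent we know for the difference between $V=2$ and $V=3$ found here.

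The rule (SP) is the farthest-point rule of Gonzalez (1985), applied to an asymmetric distance for which his guarantee is unavailable. Daskalakis et al. (2016) compare a related greedy rule with optimal approximations of convex Pareto curves.

Several known ideas enter our proofs. The lower bound separates subsets of equal cardinality by two opposed weights, as in hardness proofs for the two-dimensional knapsack problem (see Kulik and Shachnai, 2010). The new step is to stack $V-2$ such gadgets within two constraints. Enumerating valuable items and rounding an LP solution for the others goes back at least to Frieze and Clarke (1984). Discarding the heaviest items to pay for rounding the rest comes from Fernandez de la Vega and Lueker (1981). Perturbing thresholds to limit ties in a fixed-point argument follows an idea of Budish (2011). Proposition 3 approximates halfspaces from one side, as do the containers of Braverman et al. (2019).

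## 3 The Approximation Gap

For $j=1,\dots,V$ and $x\in\mathbb R^r$, define the reduced cost

$$g_j(x)=(c_I-A_I^\top\nu^j)^\top x=\sum_ig_{ji}x_i,$$

and let $d(s,x)=\max_jg_j(s-x)$. By LP duality, $\bar z(b;s)=\max_j\{b^\top\nu^j+g_j(s)\}$. Consequently, for all real vectors $s$, $x$ and $b$,

$$\bar z(b;s)\le\bar z(b;x)+d(s,x),\qquad \bar z(A_Ix;s)=c_I^\top x+d(s,x).\tag{3.1}$$

Every affine function of $\nu$ is the reduced cost of some column. We may therefore specify integer columns by their reduced costs. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

**Proposition 1** *For every nonempty $S\subseteq X$, the optimal value of (SP) is*

$$\Gamma(S)=\max_{x\in X}\min_{s\in S}d(s,x).$$

*In particular, $\Gamma^1=\max_j\sum_iu_ig_{ji}^-$.*

**Proof.** By the equation in (3.1), the objective of (SP) at $x$ is $\min_{s\in S}d(s,x)$. This is at most $\Gamma(S)$, because $z(A_Ix)\le c_I^\top x$. Conversely, if $x$ is an optimal integer part at $b$, the inequality in (3.1) gives $\bar z_S(b)-z(b)\le\min_{s\in S}d(s,x)$. For $S=\{0\}$, we maximize each $-g_j$ over the box. ■

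**Example 2.** We return to (Ex.1). The dual extreme points are $0$ and $-1$, so

$$g_1(x)=-x_1-U^{-2}x_2,\qquad g_2(x)=x_1+(3-U^{-2})x_2.$$

Hence $d(0,x)=x_1+U^{-2}x_2$, and $d((1,a),(1,a'))\ge2$ whenever $a>a'$.

Suppose that $S=\{0\}\cup\{(1,a):h<a\le U\}$, where $0\le h\le U$. The objective of (SP) is at most $0$ on $S$ and at most $1/U$ when $x_1=0$. At $(1,a)$ with $a\le h$, it equals $1+U^{-2}a$. The unique maximizer is therefore $(1,h)$. By induction,

$$\Gamma^k=1+U^{-2}(U+1-k)\quad\text{for }k\le U+1.$$

On the other hand, $d((x_1,0),x)\le1/U$ for all $x\in X$, so the set $\{(0,0),(1,0)\}$ has gap at most $1/U$. Since $\Gamma^1=1+1/U$, both claims of Example 1 follow. No ties occur, and the stall lasts for a number of iterations exponential in the encoding length. ■

When $V=2$, as it is for one constraint unless $z_C$ is linear, the best rate is easy to find.

**Proposition 2** *If $V=2$, then $\gamma_k\le2/k$. For every continuous part with $V=2$ and every $k$, some instance has $\gamma_k\ge1/k$.*

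**Proof.** Scale the costs so that $\Gamma^1=1$. Then $g_j\ge-1$ on $X$. Let $q=\lceil k/2\rceil$. Put $0$ in $S$. For each $j\in\{1,2\}$ and $a\in\{1,\dots,q-1\}$, add a minimizer of $g_{3-j}$ over $\{x\in X:g_j(x)\le-a/q\}$, if this set is nonempty. Then $|S|\le2q-1\le k$.

If both reduced costs of $x$ are at least $-1/q$, then $d(0,x)\le1/q$. Otherwise $-(a+1)/q\le g_j(x)\le-a/q$ for one of the pairs $(j,a)$, and the corresponding minimizer $s$ has $d(s,x)\le1/q$.

For the second statement, take one variable $x\in\{0,\dots,k\}$ with reduced costs $(-x,x)$. Then $\Gamma^1=k$ and $d(s,x)=|s-x|$. A set of $k$ points omits a member of $X$, so its gap is at least 1. ■

## 4 A Lower Bound for Piecewise Convex Approximation

A third dual extreme point changes the rate from $1/k$ to $1/\log k$. We prove the lower bound for a class of approximations much larger than the functions $\bar z_S$.

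Say that $f:\mathbb R^m\to\mathbb R$ has *$k$ convex pieces* if it is the minimum of $k$ convex functions with values in $\mathbb R\cup\{+\infty\}$. Let

$$\operatorname{err}(f)=\sup(f-z)-\inf(f-z).$$

If $f$ lies on one side of $z$, then $\operatorname{err}(f)$ is at most the largest deviation of $f$ from $z$. In particular, $\operatorname{err}(\bar z_S)\le\Gamma(S)$. The class also contains the lower bound obtained from a branch-and-bound tree by taking the minimum of the LP value functions of its leaves.

**Theorem 1 (Lower Bound)** *Let $V\ge3$ and $t\ge1$ be integers, and let $0<\epsilon<1/t$.*

*i. There is a rational instance satisfying (A1) and (A2), with two constraints, $V$ continuous variables, $V$ dual extreme points and $(V-2)t$ binary variables, for which every $f$ with $\operatorname{err}(f)\le\epsilon\Gamma^1$ needs at least $2^{(V-2)t}$ convex pieces.*

*ii. Any continuous part that satisfies (A2) and has at least three dual extreme points can be extended by $t$ binary variables so that every $f$ with $\operatorname{err}(f)\le\epsilon\Gamma^1$ needs at least $2^t$ convex pieces.*

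In both cases the bound equals $|X|$, so the approximation is no smaller than the exact representation. In part (i) with $t=1$, the normalized gap stays arbitrarily close to 1, or above it, until the last of the $2^{V-2}$ translates has been added.

Both parts follow from one lemma. Arrange the binary variables in $q$ groups of size $t$, and denote them by $x_{hi}$. For a nonzero $v\in\mathbb R^{q\times t}$, let $h$ be the first group on which $v$ is nonzero, and put

$$\kappa(v)=\sum_{i=1}^tv_{hi},\qquad\omega(v)=\sum_{i=1}^t2^iv_{hi}.$$

**Lemma 1** *Consider instances on these variables that depend on an integer $R$. Suppose that, as $R\to\infty$, we have $\Gamma^1\to t$ and, for every fixed $v\neq0$,*

- *(a) $\liminf\max_jg_j(v)\ge-\kappa(v)$;*
- *(b) $\max_jg_j(v)\to\infty$ if $\kappa(v)>0$, or if $\kappa(v)=0$ and $\omega(v)\ne0$.*

*Let $0<\epsilon<1/t$. For all large $R$, every $f$ with fewer than $2^{qt}$ convex pieces has $\operatorname{err}(f)>\epsilon\Gamma^1$.*

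**Proof.** Fix $\eta>0$ with $1-2\eta>\epsilon t$. For each pair of distinct points $x,x'\in X$, we choose a point $w$ on the segment between them, independently of $R$. Let $h$ be the first group on which they differ.

- If $\sum_ix_{hi}\ne\sum_ix'_{hi}$, choose $w$ with $\sum_iw_{hi}\in\mathbb Z-\eta$.
- Otherwise, choose $w$ so that $\sum_i2^iw_{hi}$ is an odd integer. This is possible because the values at $x$ and $x'$ are distinct even integers.

In both cases, $w$ is binary on the groups before $h$ and is not binary on group $h$.

Let $s\in X$ and $v=s-w$. The first nonzero group of $v$ is $h$ or an earlier one. If it is earlier, or if $w$ was chosen by the second rule, then $\kappa(v)$ is an integer and $\omega(v)\ne0$. Otherwise $\kappa(v)\in\mathbb Z+\eta$. Thus either (b) applies, or $\kappa(v)\le-(1-\eta)$ and we use (a).

There are finitely many triples $(x,x',s)$. For large $R$, we therefore have $d(s,w)\ge1-2\eta>\epsilon\Gamma^1$ for all of them. By (3.1),

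$$z(A_Iw)\ge c_I^\top w+1-2\eta.\tag{4.1}$$

Now let $f$ have fewer than $2^{qt}$ convex pieces. One piece attains the minimum at both $A_Ix$ and $A_Ix'$ for some distinct $x,x'\in X$. By its convexity, and since $z(A_Is)\le c_I^\top s$ for all $s\in X$,

$$f(A_Iw)-c_I^\top w\le\max\{f(A_Ix)-c_I^\top x,\ f(A_Ix')-c_I^\top x'\}\le\sup(f-z).$$

By (4.1), the left-hand side is at least $\inf(f-z)+1-2\eta$. Hence $\operatorname{err}(f)\ge1-2\eta>\epsilon\Gamma^1$. ■

**Proof of Theorem 1.** For part (i), let

$$\nu^j=(R^{2j},R^{4j}),\qquad j=1,\dots,V.$$

These points lie on a parabola, so they are the vertices of a convex polygon. Let $A_C^\top\nu\le c_C$ consist of its $V$ edge inequalities. Then (A2) holds.

We use $q=V-2$ groups. For $i=1,\dots,t$, define

$$\phi_i(\tau)=\tau(\tau-2)+2^iR^{-3}\tau(\tau-2R^2).$$

This is a quadratic with no constant term. Hence there is a vector $a_{hi}\in\mathbb Q^2$ with $-(\tau,\tau^2)\,a_{hi}=\phi_i(R^{-2h}\tau)$ for all $\tau$. Give $x_{hi}$ the column $a_{hi}$ and cost zero. Its reduced cost at $\nu^j$ is

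$$\phi_i(R^{2(j-h)})=\begin{cases}O(R^{-2})&j<h,\\ -1+O(R^{-1})&j=h,\\ R^4-2R^2-2^iR&j=h+1,\\ R^8-2R^4+2^i(R^5-2R^3)&j=h+2.\end{cases}$$

For large $R$, this reduced cost is positive for every $j>h$. Proposition 1 then gives $\Gamma^1\to t$.

Fix $v\ne0$ with first nonzero group $h$, and note that $h+2\le V$. Earlier groups contribute nothing to the reduced costs of $v$. Summing over group $h$ and the later groups gives

$$\begin{aligned}g_h(v)&=-\kappa(v)+O(R^{-1}),\\ g_{h+1}(v)&=\kappa(v)(R^4-2R^2)-\omega(v)R+O(1),\\ g_{h+2}(v)&=\kappa(v)(R^8-2R^4)+\omega(v)R^5+O(R^4).\end{aligned}$$

The first line proves (a). The second proves (b) when $\kappa(v)>0$, and when $\kappa(v)=0$ and $\omega(v)<0$. The third proves (b) when $\kappa(v)=0$ and $\omega(v)>0$. Lemma 1 now gives part (i).

For part (ii), choose an affine function $\alpha$ that vanishes at $\nu^1$ and is positive at every other extreme point. Any three extreme points are affinely independent, so there is also an affine function $\beta$ with values $0,-1,1$ at $\nu^1,\nu^2,\nu^3$. Use one group, in which variable $i$ has reduced cost

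$$-1+R^2\alpha(\nu)+2^iR\beta(\nu).$$

This equals $-1$ at $\nu^1$ and, for large $R$, is positive at the other extreme points. Thus $\Gamma^1=t$ and $g_1(v)=-\kappa(v)$. If $\kappa(v)>0$, then $g_2(v)\to\infty$. If $\kappa(v)=0$, then $\max\{g_2(v),g_3(v)\}=R|\omega(v)|$. Lemma 1 applies with $q=1$. ■

The instances in part (i) satisfy the conventions of Ralphs and Hassanzadeh (2014). The epigraph of $z_C$ is pointed, and $z(0)=0$ because $g_V(x)>0$ for every nonzero $x\in X$.

## 5 An Algorithm with a Uniform Guarantee

We now show that the exponent in Theorem 1 has the right order, whatever the number of constraints. The algorithm keeps the subproblem (SP). It changes only the update, which adds a vector $\operatorname{trim}(x)\in X$ with $\operatorname{trim}(x)\le x$ in place of the solution $x$. The map $\operatorname{trim}$, defined below, depends on a target accuracy $\epsilon\in(0,1)$.

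**Algorithm**

> Initialize $S=\{0\}$.
>
> **while** $\Gamma(S)>\epsilon\Gamma^1$ **do**
> - Let $x$ be an optimal solution of (SP).
> - Set $S\leftarrow S\cup\{\operatorname{trim}(x)\}$.
>
> **return** $\bar z_S$.

**Theorem 2 (Uniform Guarantee)** *Under (A1) and (A2), the algorithm stops with $\Gamma(S)\le\epsilon\Gamma^1$ after at most*

$$2^{2V/\epsilon}\,(26V^3/\epsilon)^{5V+1}$$

*iterations.*

The theorem counts iterations and makes no claim about the cost of each. Its proof occupies the rest of this section.

Scale the costs so that $\Gamma^1=1$, and replace each variable $x_i$ by $u_i$ identical *items*. We identify a vector $x\in X$ with the set containing the first $x_i$ copies of each variable. Conversely, every set of items gives a vector in $X$ by counting copies.

For an item $i$, call $W_{ji}=g_{ji}^+$ its *weight* and $P_{ji}=g_{ji}^-$ its *profit* in coordinate $j$. Let $P_i=(P_{1i},\dots,P_{Vi})^\top$, and call $p_i=\sum_jP_{ji}$ its *mass*. These quantities extend additively to sets, and $g_j(x)=W_j(x)-P_j(x)$. By Proposition 1,

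$$\sum_iP_{ji}\le1\ \text{ for every }j,\qquad\sum_ip_i\le V.\tag{5.1}$$

The weights are not bounded. Trimming deals with this by deleting a few heavy items, which creates enough room to round the weight of what remains. Put

$$\theta=\frac{\epsilon}{2V},\qquad\delta=\frac{\theta}{12V},\qquad N=\lceil V/\delta\rceil,$$

so that $N+1\le26V^3/\epsilon$. An item is *large* if $p_i>\delta$ and *small* if $0<p_i\le\delta$. The set $L$ of large items has at most $N$ members.

For nonempty $Y\subseteq L$, the *$j$-th leader* of $Y$ is its item of largest weight in coordinate $j$, with ties broken by a fixed order. Let $\operatorname{top}(Y)$ be the set of leaders of $Y$, and let $\operatorname{top}(\emptyset)=\emptyset$.

We would like to delete the leaders, but all $V$ of them could have their profit in the same coordinate. The next lemma shows that this can be avoided by first setting aside $2V/\epsilon$ items.

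**Lemma 2** *There is a family $\mathcal H$ of at most $(N+1)^{V+1}$ subsets of $L$, each of size at most $2V/\epsilon$, with the following property. For every $Y\subseteq L$, some $H\in\mathcal H$ satisfies*

$$P_j(\operatorname{top}(Y\setminus H))\le\epsilon-\theta/2\qquad\text{for all }j.$$

**Proof.** Let $\Delta=\{\lambda\in\mathbb R^V_+:\sum_j\lambda_j=1\}$. For $i\in L$, choose thresholds $\theta_i\in[\theta,(1+\frac1{4V})\theta]$, and define

$$H(\lambda)=\{i\in L:\lambda^\top P_i\ge\theta_i\},\qquad T(\lambda)=\{i\in L:\lambda^\top P_i=\theta_i\}.$$

For any set $J$ of $V$ items, the image of $\Delta$ under $\lambda\mapsto(\lambda^\top P_i)_{i\in J}$ has measure zero in $\mathbb R^V$. We may therefore choose the thresholds so that $|T(\lambda)|\le V-1$ for all $\lambda\in\Delta$.

Let $\mathcal H=\{H(\lambda):\lambda\in\Delta\}$. By (5.1), $\sum_i\lambda^\top P_i\le1$, so $|H(\lambda)|\le1/\theta=2V/\epsilon$. Each $H(\lambda)$ is cut from the points $P_i/\theta_i\in\mathbb R^V$ by a closed halfspace. Halfspaces have VC dimension $V+1$, so the Sauer–Shelah bound gives $|\mathcal H|\le(N+1)^{V+1}$.

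Fix $Y$, and let

$$D(\lambda)=T(\lambda)\cup\operatorname{top}(Y\setminus H(\lambda)),\qquad C_j=\{\lambda\in\Delta:P_j(D(\lambda))\le\epsilon-\theta/2\}.$$

It suffices to find a point common to $C_1,\dots,C_V$.

First, each $C_j$ is open in $\Delta$. For $\lambda'$ close enough to $\lambda$, we have

$$T(\lambda')\subseteq T(\lambda),\qquad H(\lambda)\setminus T(\lambda)\subseteq H(\lambda')\subseteq H(\lambda).$$

Thus $Y\setminus H(\lambda')$ arises from $Y\setminus H(\lambda)$ by adding members of $T(\lambda)$. Each of its leaders is an old leader or one of the added items. It follows that $D(\lambda')\subseteq D(\lambda)$, which proves openness.

Second, $D(\lambda)$ has at most $2V-1$ items, and each satisfies $\lambda^\top P_i\le\theta_i$. Hence

$$\sum_j\lambda_jP_j(D(\lambda))\le(2V-1)\Big(1+\frac1{4V}\Big)\theta\le\epsilon-\frac\theta2.$$

So every $\lambda$ lies in some $C_j$ with $\lambda_j>0$.

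The open sets $C_j\cap\{\lambda_j>0\}$ therefore cover $\Delta$. By compactness, they contain closed sets $F_j$ that still cover $\Delta$. The theorem of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets $F_1,\dots,F_V\subseteq\Delta$ have a common point if every $\lambda\in\Delta$ lies in some $F_j$ with $\lambda_j>0$. This condition holds here, and the common point belongs to every $C_j$. ■

We treat the small items separately. For each $j$, list all small items in nonincreasing order of $W_{ji}/p_i$. Cut the list into consecutive blocks of mass less than $2\delta$, with every block but the last having mass at least $\delta$. By (5.1), there are at most $N+1$ blocks. If there are no small items, we use one empty block.

**Definition 1** Let $x$ be a set of items.

- Fix a set $H\in\mathcal H$ given by Lemma 2 for $Y=x\cap L$. It can be found by enumeration. Let $\ell_1,\dots,\ell_V$ be the leaders of $Y\setminus H$, if that set is nonempty.
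- For each $j$, let $t_j$ be the least index such that the items of $x$ in the first $t_j$ blocks of list $j$ have mass at least $\delta$. If there is no such index, let $t_j$ be the last one. Let $E_j$ be the set of items of $x$ in these $t_j$ blocks.

Then $\operatorname{trim}(x)$ is obtained from $x$ by deleting the leaders $\ell_j$, the sets $E_j$, and all items of mass zero.

**Lemma 3** *The sets of items can be partitioned into at most $2^{2V/\epsilon}(N+1)^{5V+1}$ classes so that $d(\operatorname{trim}(\tilde x),x)\le\epsilon$ whenever $x$ and $\tilde x$ are in the same class.*

**Proof.** Write $x'=\operatorname{trim}(x)$. Each $E_j$ has mass less than $3\delta$, so together they have mass less than $3V\delta=\theta/4$. With Lemma 2, this gives

$$P_j(x')\ge P_j(x)-\epsilon+\theta/4\qquad\text{for all }j.\tag{5.2}$$

Let $\rho_j$ be the largest ratio $W_{ji}/p_i$ in the blocks of list $j$ after block $t_j$, or zero if there are none. Put

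$$\sigma_j=W_{j\ell_j}+\delta\rho_j,$$

where the first term is zero if there are no leaders. We claim that

$$W_j(x')\le W_j(x)-\sigma_j,\qquad W_j(x'\setminus H)\le N\sigma_j.\tag{5.3}$$

If $\rho_j>0$, then $t_j$ is not the last index. In that case $E_j$ has mass at least $\delta$, and each of its items has ratio at least $\rho_j$. So in all cases $W_j(E_j)\ge\delta\rho_j$. The large item $\ell_j$ is also deleted, which proves the first inequality.

For the second, $x'\setminus H$ contains at most $N$ large items, each of weight at most $W_{j\ell_j}$. Its small items all lie after block $t_j$, so their total weight is at most $V\rho_j\le N\delta\rho_j$.

Define the class of $x$ by $H$, by $x\cap H$, and by the following four entries for each $j$:

$$\ell_j,\qquad t_j,\qquad\Big\lfloor\frac{W_j(x'\setminus H)}{\sigma_j}\Big\rfloor,\qquad\Big\lfloor\frac{P_j(x')}{\delta}\Big\rfloor.$$

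The first entry is a special symbol if there are no leaders. The third is zero if $\sigma_j=0$, in which case its numerator vanishes by (5.3). Each entry takes at most $N+1$ values. Together with Lemma 2, this gives the stated number of classes.

Let $\tilde x$ be in the class of $x$, and write $\tilde x'=\operatorname{trim}(\tilde x)$. The two sets have the same $H$ and the same numbers $\sigma_j$. Trimming deletes no item of $H$, so $\tilde x'\cap H=x'\cap H$. The third entry and (5.3) give

$$W_j(\tilde x')\le W_j(x')+\sigma_j\le W_j(x).$$

The fourth entry, (5.2) and $\delta\le\theta/4$ give

$$P_j(\tilde x')\ge P_j(x')-\delta\ge P_j(x)-\epsilon.$$

Subtracting, we obtain $g_j(\tilde x')\le g_j(x)+\epsilon$ for every $j$. ■

**Proof of Theorem 2.** Once $\operatorname{trim}(\tilde x)$ has been added to $S$, Lemma 3 shows that the objective of (SP) is at most $\epsilon$ on the whole class of $\tilde x$. By Proposition 1, every point selected by the algorithm has objective value greater than $\epsilon$. So no class is selected twice. ■

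The proof uses only that the selected point has objective value greater than $\epsilon\Gamma^1$. The bound therefore remains valid if (SP) is stopped as soon as such a point is found.

## 6 The Worst-Case Rate

For constant $\epsilon$, the bound of Theorem 2 is $2^{O(V\log V)}$, while Theorem 1 gives $2^{\Omega(V)}$. When the number of constraints is fixed, a different argument removes this discrepancy.

We use the weighted cutting lemma (Chazelle and Friedman, 1990; Matoušek, 1991). Given finitely many hyperplanes in $\mathbb R^n$ with nonnegative masses, and given $\rho\ge1$, it covers $\mathbb R^n$ by $O_n(\rho^n)$ full-dimensional polyhedra, each with at most $n+1$ facets. The hyperplanes meeting the interior of any one polyhedron carry at most a $1/\rho$ fraction of the total mass.

**Proposition 3** *Under (A1) and (A2), for every $\epsilon\in(0,1)$ there is a set $S$ with $\Gamma(S)\le\epsilon\Gamma^1$ and*

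$$|S|\le2^{2(m+1)V/\epsilon}\cdot O_m\big((V/\epsilon)^{m+1}\big).$$

**Proof.** We use the items and the scaling of Section 5. Items of mass zero can be ignored, since deleting them increases no reduced cost. Let $H$ be the set of items of mass greater than $\epsilon/(2m+2)$, and let $M$ contain the others. By (5.1), $|H|\le2(m+1)V/\epsilon$.

For $i\in M$, let $v_i\in\mathbb R^{m+1}$ consist of the column and the cost of the item. This vector is nonzero. Choose generic numbers $\xi_i$, so that no point lies on more than $m+1$ of the hyperplanes $\{\pi:\pi^\top v_i=\xi_i\}$. Apply the cutting lemma to these hyperplanes, with masses $p_i$ and $\rho=2V/\epsilon$.

Call the relatively open faces of the resulting polyhedra, including their interiors, *cells*. There are $O_m((V/\epsilon)^{m+1})$ cells, and they cover $\mathbb R^{m+1}$. A hyperplane that meets a cell either contains it or meets the interior of its polyhedron. The hyperplanes meeting a cell therefore have total mass at most

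$$(m+1)\frac{\epsilon}{2m+2}+\frac\epsilon2=\epsilon.$$

For a cell $F$, let $M_F=\{i\in M:\pi^\top v_i>\xi_i\text{ for all }\pi\in F\}$. Let $S$ consist of all unions of a subset of $H$ with one set $M_F$.

Given $x$, let $w$ be an optimal solution of the LP

$$\min\Big\{\xi^\top w:\ \sum_{i\in M}w_iv_i=\sum_{i\in x\cap M}v_i,\ \ w\in[0,1]^M\Big\}.$$

Let $\pi$ be an optimal multiplier for the equations, and let $F$ be a cell containing $\pi$. By complementary slackness, $w_i=1$ on $M_F$. Moreover, if $i\notin M_F$ and $w_i>0$, then $\pi^\top v_i\ge\xi_i$, so the hyperplane of $i$ meets $F$.

Reduced costs are linear in $v_i$. Hence $s=(x\cap H)\cup M_F$ satisfies

$$g_j(s)-g_j(x)=-\sum_{i\in M\setminus M_F}w_ig_{ji}\le\sum_{i\in M\setminus M_F}w_ip_i\le\epsilon$$

for all $j$. Proposition 1 completes the proof. ■

Let $G(k,m,V)$ be the supremum of $\gamma_k$ over all instances satisfying (A1) and (A2) that have at most $m$ constraints and at most $V$ dual extreme points. Let $G(k,V)=\sup_mG(k,m,V)$.

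**Theorem 3 (Worst-Case Rate)**

*i. For every $m\ge2$ there is a constant $C_m$ such that, for all $V\ge3$ and $k\ge1$,*

$$\frac{V-2}{V-2+\log k}\ \le\ G(k,m,V)\ \le\ \frac{C_mV}{V+\log k}.$$

*ii. For every $V\ge3$,*

$$V-2\ \le\ \liminf_{k\to\infty}G(k,V)\log k\ \le\ \limsup_{k\to\infty}G(k,V)\log k\ \le\ 2V.$$

**Proof.** Let $t=\lfloor(\log k)/(V-2)\rfloor+1$, so that $k<2^{(V-2)t}$. Letting $\epsilon$ increase to $1/t$ in Theorem 1(i) gives

$$G(k,2,V)\ge\frac1t\ge\frac{V-2}{V-2+\log k}.$$

This proves both lower bounds.

Proposition 3 gives $\log|S|\le C'V/\epsilon$ for some $C'\ge1$ that depends only on $m$. Since also $\gamma_k\le1$, we have

$$\gamma_k\le\min\Big\{1,\frac{C'V}{\log k}\Big\}\le\frac{2C'V}{V+\log k}.$$

For the upper bound in (ii), fix $\eta>0$ and apply Theorem 2 with $\epsilon=(2V+\eta)/\log k$. The resulting set has at most $k^{2V/(2V+\eta)}\cdot O_V((\log k)^{5V+1})$ members. This is at most $k$ when $k$ is large. ■

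**Remark 1** The upper bounds for $V\ge3$ rely on the box in (A1). Take $V=3$ and binary variables with reduced costs $(-1,i,r-i)$ for $i=1,\dots,r$, and add the fixed side constraint $\sum_ix_i\le1$. The first formula of Proposition 1 still holds and gives $\Gamma^1=1$. For the unit vectors $e_i$, we have $d(0,e_i)=1$ and $d(e_{i'},e_i)=|i-i'|$. A normalized gap below 1 therefore requires all $r$ unit vectors, and $r$ is arbitrary.

## 7 Conclusion

We have determined the worst-case quality of the approximations obtained by truncating the discrete representation of a MILP value function. When the integer variables range over a box and the LP value function is finite, the number of translates needed for a given normalized gap can be bounded from the continuous part alone. The best uniform rate is of order $1/k$ with two dual extreme points. With $V\ge3$ of them and a fixed bound $m\ge2$ on the number of constraints, it is of order $V/(V+\log k)$. Arbitrary convex pieces cannot improve the latter rate. The original maximum-violation rule has no uniform rate, but trimming its solutions restores one.

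Two gaps remain. The asymptotic constant is known only to lie between $V-2$ and $2V$. Also, when the number of constraints is unrestricted, our bounds do not match in the range between $k=2^{O(V)}$ and $k=V^{O(V)}$. We do not know whether the constant $C_m$ in Theorem 3 can be chosen independently of $m$.
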